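# The Sample Complexity of Classification Trees under Unknown Missingness: A Sharp Threshold for Self-Masking

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many incomplete training cases are needed to learn a classification tree that will be applied to complete cases? We study this question when the class probability is constant on the leaves of a tree with $s$ leaves and the predictors have an arbitrary distribution. Given the data, values are missing independently, with unknown probabilities of at most $q$. The main result concerns self-masking, where a categorical predictor's missingness depends on its own value. If $q<2\sqrt2-2$, then quasi-polynomially many cases in $s$ suffice, although neither the distribution nor the mechanism need be identifiable. For methods that return a tree, $s^{\Omega(\log s)}$ cases are necessary for an accuracy loss of $1/s$ once predictors have three levels. If $q>2\sqrt2-2$ and predictors have four levels, such methods need $\exp(s^{\Omega(1)})$ cases. We also classify the other seven patterns of dependence on a predictor's own value, the other predictors and the target. The results concern sample size, not running time.

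**Keywords:** Classification tree, Not missing at random, Population recovery, Sample complexity, Self-masking.

## 1 CLASSIFICATION TREES AND THE PROBLEM OF UNKNOWN MISSINGNESS

A classification tree is often built from records with missing predictor values and then applied to complete records. Ding and Simonoff (2006) asked which features of the missingness decide whether this works. They argued that the useful distinction is whether missingness depends on the target. The usual division into missing completely at random (MCAR), missing at random (MAR) and not missing at random (NMAR) did little to separate the methods they compared. Their Theorem 1 shows that complete cases yield the correct rules when missingness is independent of the target given the predictors.

That theorem assumes unlimited data. If each of $d$ predictors is observed independently with probability $r$, a fraction $r^d$ of the cases is complete. Even a single rule of an unbalanced tree with $s$ leaves may be fully visible in only a fraction $r^{s-1}$ of the cases it covers. In their simulations the complete case method was usually the worst, even where the theorem applied. This leaves open whether the fault lies with the method or with the data.

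We answer this question by bounding the sample size required by the best possible tree method under each of eight missingness patterns. The central case is self-masking, as when people with high incomes decline to report income. Here the exponential cost can be avoided without any identifying assumption, but only up to a critical missing rate.

Section 2 reviews earlier work, Section 3 defines the problem, and Section 4 states the results. Section 5 concludes, and the Appendix contains the proofs.

## 2 PREVIOUS RESEARCH

Much of the literature concerns identification. The validity of complete case regression is classical (Little, 1992). Sadinle and Reiter (2017) identified the full distribution when no variable's missingness depends on its own value. Li, Miao, Shpitser, and Tchetgen Tchetgen (2023) identified it under self-masking, given a completeness condition. We use the inverse probability moment condition familiar from this literature, but do not assume completeness.

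The closest finite sample results restrict the mechanism or the distribution. Sell, Berrett, and Cannings (2024) obtained minimax classification rates with a complete testing set. They require the missingness pattern to be uninformative about the target given any subset of the observed predictors, which self-masking generally violates. Kou, Wang, and Meka (2026) determined the sample complexity of learning margin halfspaces under MCAR with a known rate. Bhattacharyya, Daskalakis, Gouleakis, and Wang (2025) learned Gaussian distributions from self-censored data. Caramanis, Kalavasis, and Kouridakis (2026) gave exponential lower bounds for mean estimation and linear regression when some cases follow an arbitrary NMAR mechanism.

The closest technique comes from lossy population recovery, which estimates the probability of a binary string under MCAR (Dvir, Rao, Wigderson, and Yehudayoff, 2012; Moitra and Saks, 2013). Polyanskiy, Suresh, and Wu (2017) obtained the optimal exponent using Hadamard's three-lines theorem. Our Lemma 1(a) is their argument, so our bounds for MCAR and for dependence on the target alone are essentially consequences of their work. The new difficulty is to compare two *different* mechanisms that both fit the data.

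Three other ideas are borrowed. The contour integral in Lemma 1(b) is modeled on the tube theorem of Bochner (1938). Our lower bounds exchange two distributions between the classes, a layout also used by Kou et al. (2026). The device of hiding a mechanism in a random function of observed covariates follows Robins and Ritov (1997).

## 3 THE DESIGN OF THE STUDY

There are $d$ predictors $X=(X_1,\dots,X_d)$, each with $a\ge2$ levels, and a target $Y\in\{0,1\}$. Trees have binary splits of the form $X_j\in S$. A *model* consists of two processes.

1. The data generating process (DGP) is any law $P$ of $(X,Y)$ for which $\pi(x)=P(Y=1\mid X=x)$ is constant on each leaf of some tree with at most $s$ leaves, where $s\ge2$.
2. In the missing data generating process (MGP), the predictors are observed independently given $(X,Y)$. Predictor $j$ is observed with probability $p_j(X,Y)\ge r=1-q$, where $0<q<1$.

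A training case is $(Z,Y)$, where $Z_j=X_j$ if predictor $j$ is observed and $Z_j=*$ otherwise.

Adapting the notation of Ding and Simonoff, a *pattern* has three digits. They indicate whether $p_j$ may depend on $X_j$, on the other predictors, and on $Y$. Thus 000 is MCAR and 100 is self-masking. The permitted dependence is otherwise arbitrary.

A method knows $s$, $q$ and the pattern. It receives $n$ independent training cases and returns a tree with at most $s$ leaves. Its *loss* is the optimal accuracy minus its own accuracy on a new complete case. The optimal accuracy is at least $1/2$, so loss $\varepsilon$ implies relative accuracy at least $1-2\varepsilon$.

For $0<\varepsilon\le1/2$, let $n^*$ be the smallest $n$ for which some method has expected loss at most $\varepsilon$ in every model of the pattern. Throughout, $c$ and $C$ are positive constants that depend only on $q$ and may change between occurrences.

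All upper bounds use one method. A *test of order $m$* is a function
$$1\{Y=y\}\prod_{j\in J}g_j(Z_j),\qquad |J|\le m,$$
with complex factors satisfying $|g_j|\le1$. Let $D_m$ be the distance between laws of $(Z,Y)$ given by the largest absolute difference in the expectation of a test. The *minimum distance method* finds the model of the given pattern that is closest in $D_m$ to the empirical law. It returns that model's tree, with each leaf labeled by its more probable class. We take $m=2s$, except that $m=d$ for pattern 011.

## 4 THE SAMPLE SIZE REQUIRED BY EACH PATTERN

### 4.1 Self-masking

Let $q^*=2\sqrt2-2\approx0.828$.

**Theorem 1.** *If $q<q^*$, then for pattern 100,*
$$n^*\le(a+\log d)\,(s/\varepsilon)^{C\log s}.$$
*The same bound holds if each predictor follows either pattern 100 or pattern 001, and it is known which. For pattern 100 it also holds, with $\log 2d$ in place of $a+\log d$, for real predictors with threshold splits and monotone $p_j$.*

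**Theorem 2.** *Let $a\ge3$, $s\ge C$, $d\ge2s$ and $\exp(-s^c)\le\varepsilon\le c$. For every $q\in(0,1)$, pattern 100 has*
$$n^*\ge s^{\,c\log(1/\varepsilon)}.$$

**Theorem 3.** *Let $a\ge4$, $s\ge C$, $d\ge2s$ and $\varepsilon\le c$. If $q>q^*$, pattern 100 has*
$$n^*\ge\exp(s^c).$$

Theorems 2 and 3 hold even if $Y$ is a function of $X$ and the method may return a tree with $\exp(s^c)$ leaves. For $\varepsilon\le1/s$, the exponents in Theorems 1 and 2 agree up to a constant factor.

The threshold has a geometric explanation. Suppose that two mechanisms $p$ and $p'$ both fit the data. Evidence that a rule is correct can be carried from one to the other along their weighted harmonic means. The transfer is stable as long as each harmonic mean exceeds half of the corresponding arithmetic mean. This holds for all $p,p'\in[r,1]$ exactly when $(1+r)^2<8r$, that is, when $q<q^*$. Theorem 3 shows that the failure of this condition obstructs every tree method.

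### 4.2 The remaining cases

**Theorem 4.** *For every $q\in(0,1)$, patterns 000 and 001 have $n^*\le(a+\log d)(s/\varepsilon)^C$. So does pattern 100 when $a=2$.*

**Theorem 5.** *For every $q\in(0,1)$ the following hold.*

1. *Patterns 010 and 110 have $n^*\le(a+\log d)C^s\varepsilon^{-3}$. They have $n^*\ge e^{cs}$ if $s\ge C$, $d\ge3s$ and $\varepsilon\le c$.*
2. *Pattern 011 has $n^*\le a^{Cd}\varepsilon^{-3}$. It has $n^*\ge e^{cd}$ if $d\ge C$ and $\varepsilon\le c$, even for $s=2$.*
3. *Patterns 101 and 111 have $n^*=\infty$ if $\varepsilon<q/4$.*

*These lower bounds hold for arbitrary classifiers. Those in parts 1 and 2 hold even among MAR mechanisms.*

Table 1 collects the results.

| Missingness may depend on | Pattern | $n^*$ |
|---|---|---|
| Nothing, or the target only | 000, 001 | $s^{O(1)}$ |
| Own value, with $q<q^*$ | 100 | $s^{\Theta(\log s)}$ |
| Own value, with $q>q^*$ | 100 | between $\exp(s^c)$ and $\exp(Cs)$ |
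| Other predictors, but not the target | 010, 110 | $\exp(\Theta(s))$ |
| Other predictors and the target | 011 | $\exp(\Theta(d))$ |
| Own value and the target | 101, 111 | $\infty$ |

Table 1: Required sample sizes for fixed $q$, fixed $a\ge4$, large $s$, $\varepsilon=1/s$ and $3s\le d\le2^s$.

## 5 CONCLUSION AND FUTURE STUDY

In the setting of Section 3, the results support three conclusions.

1. Self-masking below the rate $q^*$ permits learning from far fewer cases than are needed to see a long rule fully observed. The mechanism does not have to be identified.
2. The distinction between MAR and NMAR does not order problems by difficulty. Self-masking of binary predictors has polynomial cost, whereas an unknown MAR mechanism can have exponential cost.
3. Dependence on the target has polynomial cost by itself, but combined with either other dependence it produces the two worst rows of Table 1. Independence from the target guarantees learnability, though not a subexponential sample size.

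Several questions remain. We have not settled the rate $q=q^*$, or three-level predictors above it. The minimum distance method is not claimed to be computationally efficient. Finally, Theorems 2 and 3 use the requirement that the output be a tree. In their examples, a classifier that averages many irrelevant predictors can succeed. Whether unrestricted classifiers can always learn from polynomially many self-masked cases is open.

## 6 APPENDIX: PROOFS OF THE THEOREMS

Primes denote the fitted model in the upper bounds. Let $\eta$ be the $D_m$ distance between the true and fitted observed laws. It is at most twice the distance between the true and empirical laws.

Fix $\eta_0\in(0,1)$. Rounding the values of each factor to within $\eta_0/(8m)$ leaves at most $2(d+1)^m(Cm/\eta_0)^{2(a+1)m}$ tests. Hoeffding's maximal inequality then gives
$$E\eta\le\eta_0\quad\text{if}\quad n\ge Cm\,\eta_0^{-2}\{\log2d+a\log(2m/\eta_0)\}.\tag{1}$$

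Let $B=\prod_jB_j$ be a nonempty intersection of a true leaf and a fitted leaf. There are at most $s^2$ such boxes, each restricting at most $2s$ predictors. Let $\pi'_B$ be the fitted class probability on $B$. Define a signed measure on the restricted predictors by
$$\mu(A)=E[(Y-\pi'_B)1\{X\in A\}],$$
and define $\mu'$ by the same expression under the fitted model. Both depend on $B$ and have total variation norm at most 1. Moreover, $\mu'$ vanishes on every subset of $B$. The usual plug-in inequality gives
$$\text{loss}\le2E|\pi(X)-\pi'(X)|=2\sum_B|\mu(B)|.\tag{2}$$

### Proof of Theorem 1: Stability under self-masking below the threshold

For self-masking probabilities $p=(p_j(x))$, let $K$ be the linear map taking a measure of complete records to the measure of observed records. Let $K'$ correspond to $p'$.

**Lemma 1.** *Let $\mu,\mu'$ be signed measures of norm at most 1 on $m$ predictors, and let all entries of $p,p'$ lie in $[r,1]$. Suppose that $|K\mu(g)-K'\mu'(g)|\le\eta$ for every product $g=\prod g_j$ with $|g_j|\le1$. Let $B$ be a box.*

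*(a) If $p=p'$, then $|\mu(B)-\mu'(B)|\le C\eta^c$.*

*(b) If $q<q^*$ and $\mu'$ vanishes on every subset of $B$, then $|\mu(B)|\le C\eta^{c/\log2m}$.*

*Proof.* We may assume $\eta\le1$. Let $w=(w_j(x))$ be a complex array with positive real parts. Operations and inequalities on arrays are entrywise. Let $g_w$ be the product whose $j$th factor is $1-1/w_j(x)$ when a value $x\notin B_j$ is observed, and 1 otherwise. Put
$$F(w)=K\mu(g_w)=\int\prod_j\Big(1-\frac{p_j(x_j)}{w_j(x_j)}1\{x_j\notin B_j\}\Big)d\mu,$$
and $F'(w)=K'\mu'(g_w)$. Then $F(p)=\mu(B)$ and $F'(p')=\mu'(B)$. For $u>0$, the inequality $|1-u/w|\le1$ is equivalent to $\Re w\ge u/2$. Hence
$$|F|\le1\ \text{ if }\Re w\ge\tfrac p2,\qquad|F'|\le1\ \text{ if }\Re w\ge\tfrac{p'}2,\qquad|F-F'|\le\eta\ \text{ if }\Re w\ge\tfrac12.\tag{3}$$

We use the three-lines theorem in the following form, where $b\in(0,r/2]$ depends only on $q$.

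**(T)** If a holomorphic function of $z$ is bounded by $C$ on $-b\le\Re z\le1$ and by $C\eta$ on $\Re z=1$, then its modulus at 0 is at most $C\eta^c$.

Applying (T) to $(F-F')(p+z)$ proves (a). Part (b) takes four steps.

*Step 1: A path between the mechanisms.* Put
$$w_\lambda=\Big(\frac{1-\lambda}{p'}+\frac\lambda p\Big)^{-1},\qquad\bar p_\lambda=(1-\lambda)p'+\lambda p.$$
For $0\le\lambda\le1$,
$$\frac{\bar p_\lambda}{w_\lambda}=1+\lambda(1-\lambda)\frac{(p-p')^2}{pp'}\le\frac{(1+r)^2}{4r}<2.$$
By compactness there are $b\in(0,r/2]$ and $\rho\in(0,b/2]$, depending only on $q$, such that $w_\lambda$ is holomorphic and
$$\Re(w_\lambda-\bar p_\lambda/2)\ge2b\quad\text{on }\Omega=\{\lambda:\operatorname{dist}(\lambda,[0,1])<\rho\}.\tag{4}$$
In particular, $\Re w_\lambda-b\ge p'/2$ for $|\lambda|<\rho$.

*Step 2: $F'(w_\lambda)$ is small near $\lambda=0$.* Let $h_j$ equal $-1$ at $*$ and $1/p_j(x)-1$ at an observed $x$. Its conditional mean given $x_j$ is 0 under $K$ and $\delta_j=p'_j/p_j-1$ under $K'$. Add $\lambda h_j$ to the $j$th factor of $g_w$, for every $j$. The integral under $K\mu$ is still $F(w)$, while that under $K'\mu'$ becomes
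$$F'_\lambda(w)=\int\prod_j\Big(1+\lambda\delta_j-\frac{p'_j}{w_j}1\{x_j\notin B_j\}\Big)d\mu'.$$
Since $p'/w_\lambda=1+\lambda\delta$, the integrand at $w=w_\lambda$ vanishes outside $B$. Thus $F'_\lambda(w_\lambda)=0$.

Let $|\lambda|\le\rho/(4m)$, so that $(1+|\lambda|/r)^m\le C$. Then $|F'_\lambda|\le C$ when $\Re w\ge p'/2$, and $|F'_\lambda-F|\le C\eta$ when $\Re w\ge1/2$. By (3), we can apply (T) to $(F'_\lambda-F')(w_\lambda+z)$, obtaining
$$|F'(w_\lambda)|\le C\eta^c\qquad\text{for }|\lambda|\le\rho/(4m).\tag{5}$$

*Step 3: A bounded function joining $F'$ to $F$.* Put $W=w_\lambda-\bar p_\lambda/2+z+\bar p_\zeta/2$. With both lines oriented upward, define
$$H(\lambda,z)=\frac1{2\pi i}\int_{\Re\zeta=1+b}F(W)\frac{e^{(\zeta-\lambda)^2}}{\zeta-\lambda}\,d\zeta-\frac1{2\pi i}\int_{\Re\zeta=-b}F'(W)\frac{e^{(\zeta-\lambda)^2}}{\zeta-\lambda}\,d\zeta.$$
Let $\lambda\in\Omega$ and $\Re z\ge-b$. By (4), $\Re W\ge p/2$ on the first line and $\Re W\ge p'/2$ on the second. The kernel has Gaussian decay, and its pole is at least $b/2$ from both lines. So $H$ is holomorphic and $|H|\le C$.

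If $\Re z=1$, then $\Re W\ge1/2$ on and between the lines. Replacing $F'$ by $F$, or $F$ by $F'$, therefore changes $H$ by at most $C\eta$. By Cauchy's formula, $H(\lambda,z)$ is within $C\eta$ of both $F(w_\lambda+z)$ and $F'(w_\lambda+z)$. Applying (T) to the differences gives
$$|H(1,0)-F(p)|\le C\eta^c,\qquad|H(\lambda,0)-F'(w_\lambda)|\le C\eta^c\ \text{ for }|\lambda|<\rho.\tag{6}$$

*Step 4: Continuation to $\lambda=1$.* By (5) and (6), $|H(\lambda,0)|\le C\eta^c$ for $|\lambda|\le\rho/(4m)$. The three-circles theorem with radii $\rho/(4m)$, $\rho/2$ and $\rho$ gives the bound $C\eta^{c/\log2m}$ for $|\lambda|\le\rho/2$.

Now move the center along $[0,1]$ in steps of at most $\rho/4$, using radii $\rho/4$, $\rho/2$ and $\rho$. Each step halves the exponent, and there are at most $\lceil4/\rho\rceil$ steps. Hence $|H(1,0)|\le C\eta^{c/\log2m}$, and (6) finishes the proof. ∎

We now prove Theorem 1.

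*Proof.* Since $Y-\pi'_B=(1-\pi'_B)1\{Y=1\}-\pi'_B1\{Y=0\}$, the measures in (2) satisfy the hypothesis of Lemma 1 under pattern 100.

Suppose that some predictors follow pattern 001. For such a predictor, the tests $1\{Y=y\}$ and $1\{Y=y,Z_j\ne*\}$ give $P'(Y=y)|p_j(y)-p'_j(y)|\le2\eta$. Replacing $p'_j$ by $p_j$ for those restricted by $B$ changes the expectation of any test by at most $8m\eta$. Next, in both models, delete each observed value of these predictors with probability $1-r/p_j(Y)$. Their observation probabilities become the constant $r$, and a test averaged over the deletions is again a test. So Lemma 1 applies with $9m\eta$ in place of $\eta$.

By (2) and Jensen's inequality, the expected loss is at most $Cs^2(9m\eta_0)^{c/\log2m}$. Take $\eta_0=(\varepsilon/s)^{C\log s}$ in (1).

For real predictors, use tests whose factors are step functions with at most $10/\eta_0$ intervals, and minimize the distance to within $\eta_0$. On a sample there are at most $(n+1)^{10m/\eta_0}$ ways to place the intervals for $m$ given predictors. Symmetrization and the same rounding give $E\eta\le C\eta_0$ for $n\ge(2m/\eta_0)^C\log2d$.

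Round the monotone functions $p_j,p'_j$ up to multiples of $\eta_0$, capped at 1. This increases the distance by at most $4m\eta_0$. Now $(1_{B_j},p_j,p'_j)$ is constant on each of at most $10/\eta_0$ intervals. Treating these intervals as levels, Lemma 1 applies with $\eta+4m\eta_0$, and we conclude as before. ∎

### Proof of Theorems 2 and 3: Lower bounds under self-masking

Both proofs start with two distributions of counts and turn them into tree models. The *$p$-thinning* of a random vector $k=(k_i)$ of nonnegative integers replaces the $k_i$ by conditionally independent $\mathrm{Bin}(k_i,p_i)$ variables. Write $|k|=\sum k_i$, and let $e_i$ be the $i$th unit vector.

**Lemma 2.** *Let $t\in\{1,2\}$, let $N\ge C$ be an integer, and let $s>N^{12}$, $d\ge2s$ and $a\ge t+2$. Let $p,p'\in[r,1]^t$. Suppose that probability distributions $f,f'$ on $\{0,1,\dots\}^t$ satisfy the following.*

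1. *The $p$-thinning of $f$ equals the $p'$-thinning of $f'$.*
2. *Each gives probability at most $\xi$ to $\{|k|>N\}$.*
3. *For every $i$, $f'(k+e_i)\le Nf'(k)$ for all $k$, and $f(k+e_i)\le Nf(k)$ for all $k\ne0$.*
4. *Either (A) $f(0)\le\xi$ and $f(e_i)\le Nf(0)$ for every $i$, or (B) $\sum_kf(k)\prod_i\{\lambda(1-p_i/p'_i)\}^{k_i}=0$ for all $\lambda$ near 0.*

*Then there are two models of pattern 100, with $Y$ a function of $X$, such that any method returning at most $2^N$ leaves from $1\le n\le c/(\xi+e^{-N/10})$ cases has expected loss at least $f'(0)/64$ in one of them.*

*Proof.* We may assume that $\xi$ is small. Norms are total variation norms.

*Step 1: One predictor.* Use two ordinary levels $+,-$ and special levels $v_1,\dots,v_t$. Put $\alpha=1/N$ and $p_0=1-q/2$. The mechanism $K$ observes $\pm$ with probability $p_0(1\pm\alpha)$ and $v_i$ with probability $p_i$. The mechanism $K'$ uses $p_0$ and $p'_i$. Define measures on the ordinary levels by
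$$u(\pm)=\tfrac12,\qquad u'(\pm)=\tfrac12(1\pm\alpha),\qquad\sigma(\pm)=\pm\tfrac12.$$
Then $Ku=K'u'$, and we call this law $y_0$. Identify $v_i$ with its point mass, and put
$$\gamma_i=(1-p_i/p'_i)/\alpha,\qquad\gamma'_i=(p'_i/p_i-1)(1-\alpha^2)/\alpha.$$
Both have modulus at most $CN$. Direct substitution gives
$$K(v_i+\gamma_i\sigma)=(1-p_i)y_0+p_iy_i,\qquad K'(v_i+\gamma'_i\sigma)=(1-p'_i)y_0+p'_iy_i,\tag{7}$$
with the same signed measure $y_i$ in both equations. It is supported on $\{v_i,+,-,*\}$ and is determined by having total mass 1, $y_i(v_i)=1$, and
$$y_i(\pm)=\frac{p_0}2\Big[1-\frac1{p'_i}\pm\Big(\frac{1/p_i-1/p'_i}{\alpha}+\alpha-\frac\alpha{p_i}\Big)\Big].$$

*Step 2: A group of $\ell=N^{11}$ predictors.* Let $\mathrm{Sym}(x,u)$ be the average of the $\ell$ product measures having $x$ in one position and $u$ elsewhere. Define
$$R_0=E_0=u^\ell,\qquad E_i=\mathrm{Sym}(v_i,u),\qquad R_i=\mathrm{Sym}(v_i+\gamma_i\sigma,u)=E_i+\gamma_i\varphi E_0,$$
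where $\varphi$ is the average of $\sigma/u$ over the group. Define the primed versions using $u'$ and $\gamma'_i$. Put $U_i=\mathrm{Sym}(y_i,y_0)$ for $0\le i\le t$. By (7), $KR_0=U_0$ and $KR_i=(1-p_i)U_0+p_iU_i$. The primed equations hold with the same $U_i$.

If $x$ has mass zero and density at most $CN$ in modulus relative to the background law, its symmetrization has norm at most $CN/\sqrt\ell\le1/N$, by the Cauchy–Schwarz inequality. This applies to $\gamma_i\sigma$, $\gamma'_i\sigma$ and $y_i-v_i$. So $R_i$, $R'_i$ and $U_i$ have norm at most $1+1/N$.

*Step 3: A block of $N$ groups.* The block has $M=N^{12}$ predictors. For $|k|\le N$, divide $f(k)$ equally among the words $\omega\in\{0,\dots,t\}^N$ containing $k_i$ copies of each letter $i\ge1$. Call the resulting weights $f_N(\omega)$, and put
$$Q_0=\sum_\omega f_N(\omega)\bigotimes_{g=1}^NR_{\omega_g}.$$
Define $Q'_0$ likewise. Expanding $KQ_0$ in products of the $U_i$ gives exchangeable weights. Their counts follow the thinning of $f$ restricted to $|k|\le N$. Conditions 1 and 2 therefore give $\|KQ_0-K'Q'_0\|\le2e\xi$.

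Replace $\varphi$ by $\varphi1\{|\varphi|\le N^{-5}\}$ in every group, in both measures. By Hoeffding's inequality the discarded event has probability at most $2e^{-N/8}$. Each measure thus changes in norm by at most $CN^2e^{-N/8}\le e^{-N/10}$.

We next check positivity. The $E_i$ have disjoint supports. On the support of $\bigotimes E_{\omega_g}$, the modified $Q_0$ has the following density relative to that product:
$$\sum_{\tilde\omega}f_N(\tilde\omega)\prod_{g:\,\tilde\omega_g\ne\omega_g}\gamma_{\tilde\omega_g}\varphi_g.\tag{8}$$
The sum is over $\omega$ itself and all words obtained by changing some of its zeros to other letters. By condition 3, each change to a nonzero word multiplies $f_N$ by at most $N^2$. For $\omega\ne0$, expression (8) therefore differs from $f_N(\omega)$ by at most
$$\{(1+CN^{-2})^N-1\}f_N(\omega)\le f_N(\omega)/2.$$
For the primed measure this holds for every word.

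The word $\omega=0$ corresponds to the box $B=\{+,-\}^M$. Under (A), the same estimate shows that the modified $Q_0$ has norm at most $2\xi$ on $B$. Under (B), its density on $B$ is
$$\sum_{G\subseteq\{1,\dots,N\}}\binom N{|G|}^{-1}\Big(\prod_{g\in G}\varphi_g\Big)\sum_{|k|=|G|}f(k)\prod_i\gamma_i^{k_i}=0,$$
since each inner sum is a multiple of a Taylor coefficient in (B).

Remove $B$ from the unprimed measure and normalize both. We obtain probability laws $Q,Q'$ with
$$Q(B)=0,\qquad Q'\ge\tfrac14f'(0)\,u'^M,\qquad\|KQ-K'Q'\|\le C(\xi+e^{-N/10}).\tag{9}$$

*Step 4: Two models.* Take two blocks, make any remaining predictors constant and always observed, and let $Y$ be a fair coin.

| Model | Mechanisms on the blocks | $X$ given $Y=1$ | $X$ given $Y=0$ |
|---|---|---|---|
| I | $K,\ K'$ | $Q\otimes u'^M$ | $u^M\otimes Q'$ |
| II | $K',\ K$ | $Q'\otimes u^M$ | $u'^M\otimes Q$ |

Table 2: The two models.

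In model I, $Y=1$ exactly when the first block contains a special level. In model II, $Y=0$ exactly when the second block does. Each rule is a tree with $M+1\le s$ leaves. By (9), the laws of the two training samples overlap in mass at least $1/2$.

For a tree $T$, the sum of its losses in the two models is at least
$$\tfrac18f'(0)\big\{(u^M\otimes u'^M)(T=1)+(u'^M\otimes u^M)(T=0)\big\}.$$
On $B\times B$, after redundant splits are removed, $T$ is a tree that queries bits. Under the uniform law, its expected depth equals the entropy in bits of its leaf, which is at most $N$. Each query contributes at most $\alpha^2$ to the Kullback–Leibler divergence of the uniform leaf law from the leaf law under either product above. By Pinsker's inequality, both probabilities are within $N^{-1/2}$ of their uniform values, which sum to 1.

The two losses therefore sum to at least $f'(0)/16$ for every such tree. By the overlap, the two expected losses sum to at least $f'(0)/32$. ∎

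In both applications, let $N=\lfloor(s-1)^{1/12}\rfloor$. We now prove Theorem 2.

*Proof.* Let $J$ be the largest integer with $q^J>64\varepsilon$. The assumptions give $c\log(1/\varepsilon)\le J\le\sqrt N$. Take $t=1$, $p_1=r$, $p'_1=1$, and
$$f=\mathrm{Bin}(J,\,1-N^{-1/2}),\qquad f'=\mathrm{Bin}(J,\,r(1-N^{-1/2})).$$
The thinnings agree. Ratios of successive probabilities are at most $J\sqrt N$ for $f$ and $J/q$ for $f'$. So Lemma 2 applies under (A), with $\xi=N^{-J/2}\ge e^{-N/10}$. Since $f'(0)\ge q^J>64\varepsilon$, we obtain $n^*\ge cN^{J/2}\ge s^{c\log(1/\varepsilon)}$. ∎

We now prove Theorem 3.

*Proof.* Take $t=2$, $p=(1,r)$ and $p'=(r,1)$. Put $\theta=4r/(1+r)$. The assumption $q>q^*$ says exactly that $\theta<(1+r)/2$.

Write $S=w_1+w_2$. On the domain $\mathcal D=\{\Re w_1>0,\ \Re w_2>0,\ \Re S>\theta\}$, using principal square roots, define
$$L(w)=1+\frac1r-\frac1{w_1}-\frac1{w_2},\qquad\Phi(w)=\big(S\sqrt{1-\theta/S}-w_1+w_2\big)e^{-\sqrt{w_1}-\sqrt{w_2}}.$$
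Let $V$ have density proportional to $\exp(-x^{1/10})$ on $(0,\infty)$, and put $A(w)=Ee^{-V/w}$. For a small $\kappa>0$, set
$$\Psi(w)=\frac{L(w)A(w_1)A(w_2)+\kappa\Phi(w)}{1+1/r}.$$
Let $f(k)$ be the Taylor coefficients in $z$ of $\Psi$ after substituting $w_i=p_i/(1-z_i)$. Define $f'$ using $p'$. These coefficients are real.

For $|z_i|<1$, either substitution gives $\Re w_i>r/2$ and $\Re S>(1+r)/2$. Thus $w$ stays in $\mathcal D$, at distance at least $c$ from its boundary. The next two estimates are written for $p$ and hold equally for $p'$.

*The first term.* The coefficient of $z_i^j$ in $A(w_i)$ is the probability that a Poisson variable with random mean $V/p_i$ equals $j$. This is $E\varrho(\Gamma_{j+1})$, where $\varrho$ is the decreasing density of $V/p_i$ and $\Gamma_{j+1}$ is a standard gamma variable with shape $j+1$. It is nonincreasing in $j$, and Markov's inequality bounds it below by $\varrho(2j+2)/2$.

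So the coefficients $\psi(k)$ of $A(w_1)A(w_2)$ are nonincreasing in each index and satisfy $\psi(k)\ge c\exp(-C|k|^{1/10})$. Separating the event that either Poisson mean exceeds $N/8$ gives $\sum_{|k|\ge N}\psi(k)\le C\exp(-cN^{1/10})$.

Since $L=\sum_iz_i/p_i$, the coefficients of $LA(w_1)A(w_2)$ are $\beta(k)=\sum_i\psi(k-e_i)/p_i$, omitting terms with a negative index. Monotonicity gives
$$\beta(k)\ge\psi(k),\qquad\beta(k+e_i)\le(1+1/r)\beta(k)\qquad\text{for }k\ne0.\tag{10}$$

*The second term.* On $\mathcal D$ we have $|\Phi|\le Ce^{-c\sqrt{|w|}}$, where $|w|=\max_i|w_i|$. Moving $z_i$ by at most $c/|w|^2$ moves $w$ by at most a small constant, so it remains in $\mathcal D$. For $j\ge1$, Cauchy's estimate on the unit bidisc gives
$$\Big|\frac{\partial^j\Phi}{\partial z_i^j}\Big|\le j!\,(C|w|^2)^je^{-c\sqrt{|w|}}\le j!\,(Cj)^{4j}.$$
For $j\le k_i$, the coefficient of $z^k$ in $\Phi$ therefore has modulus at most
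$$(Cj)^{4j}\Big/\binom{k_i}j\le(Cj^5/k_i)^j.$$
Taking the larger $k_i$ and $j=\lfloor ck_i^{1/5}\rfloor$ gives the bound $C\exp(-c|k|^{1/5})$. For bounded $|k|$ this follows from the boundedness of $\Phi$.

*The conditions of Lemma 2.* The second term decays faster than the first. We can thus choose $\kappa$, depending only on $q$, so that
$$\beta(k)/2\le(1+1/r)f(k)\le2\beta(k)\qquad\text{for }k\ne0,$$
and likewise for $f'$. At $z=0$ we have $L=0$ and $S\sqrt{1-\theta/S}=1-r$. Hence $f(0)=0$, whereas $f'(0)$ is a positive constant. Since $\Psi\to1$ as $z_1,z_2\uparrow1$, both $f$ and $f'$ are probability distributions.

Both thinnings have generating function $\Psi(1/(1-z_1),1/(1-z_2))$, which gives condition 1. Condition 2 holds with $\xi=C\exp(-cN^{1/10})$. Condition 3 holds for large $N$, by (10) and because $f'(0)>0$.

For (B), take $z=\lambda(1-1/r,\,1-r)$ in the unprimed substitution. Then $L=0$, which means $4w_1w_2=\theta S$, and so $(w_1-w_2)^2=S^2-\theta S$. For small $\lambda$, both $w_1-w_2$ and $S\sqrt{1-\theta/S}$ are near $1-r$, so they are equal. Thus $\Phi=0$ and $\Psi=0$.

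Lemma 2 now gives $n^*\ge c\exp(cN^{1/10})$ for $\varepsilon<f'(0)/64$. ∎

### Proof of Theorem 4: The polynomial cases

*Proof.* For patterns 000 and 001, the reduction in the proof of Theorem 1 makes $p=p'=r$. Apply Lemma 1(a), (1) and (2).

Now consider pattern 100 with binary predictors. Relabel the levels so that $B$ requires $x_j=1$ for each predictor it restricts. Let $B_J$ impose only the restrictions in $J$. Put $t_j=P(X_j=1)$ and $t'_j=P'(X_j=1)$.

For $j\notin J$, multiply the product $g_w$ for $B_J$ by the function $h_j$ from Lemma 1. Its integral under $K\mu$ is zero. Its integral under $K'\mu'$ therefore has modulus at most $\eta/r$ if $\Re w\ge1/2$, and it is bounded by $1/r$ if $\Re w\ge p'/2$. Applying (T) with $w=p'+z$, and also using $h_j$ alone, gives
$$\Big|\int_{B_J}\delta_j\,d\mu'\Big|\le\tau^2,\qquad|E'\delta_j|\le\tau^2,\qquad\text{where }\tau^2=C\eta^c\ge\eta.$$
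We may assume $\tau\le1$.

Call $j$ discordant if $\max_x|p_j(x)-p'_j(x)|>2\tau$. Then $\max|\delta_j|>2\tau$, and the bound on its mean forces $|\delta_j(1)-\delta_j(0)|>\tau$. Since
$$\delta_j-E'\delta_j=\{\delta_j(1)-\delta_j(0)\}(x_j-t'_j),$$
we get $|\mu'(B_{J\cup\{j\}})-t'_j\mu'(B_J)|\le2\tau$. By symmetry the same holds without primes.

Let $T,T'$ be the products of $t_j,t'_j$ over the discordant predictors, and let $I$ contain the others. Iterating, and using $\mu'(B)=0$, gives
$$|\mu(B)-T\mu(B_I)|\le2m\tau,\qquad T'|\mu'(B_I)|\le2m\tau.$$
Replacing $p'$ by $p$ on $I$ changes integrals of bounded products by at most $4m\tau$. Lemma 1(a) thus gives $|\mu(B_I)-\mu'(B_I)|\le C(m\tau)^c$.

Finally, comparing the probabilities of observing $X_j=1$ and $X_j=0$ gives
$$t_j\le\min\{t'_j/r,\ 1-r(1-t'_j)\}+2\eta/r\le(t'_j)^{r^3/2}+2\eta/r.$$
For the last inequality, use the first term of the minimum when $t'_j\le r^2$, and the second otherwise. Hence
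$$T|\mu'(B_I)|\le\big(T'|\mu'(B_I)|\big)^{r^3/2}+2m\eta/r.$$
Together these bounds give $|\mu(B)|\le Cm\eta^c$. Apply (1) and (2). ∎

### Proof of Theorem 5: The exponential and impossible cases

*Proof.*

*Upper bound in part 1.* Let $O$ be the event that $X\in B$ and every predictor restricted by $B$ is observed. Its indicator is a product of functions of the $Z_j$. Missingness is independent of $Y$ given $X$, so $(Y-\pi'_B)1_O$ has mean zero under the fitted model. Its true mean is $(\pi_B-\pi'_B)P(O)$, and $P(O)\ge r^{2s}P(B)$. Thus $|\mu(B)|\le r^{-2s}\eta$. Apply (1) and (2).

*Upper bound in part 2.* Fix $(x,y)$, and let $\chi=P(x,y)\prod_jp_j$ be the probability of observing this record completely. Let $A_j\ge\chi$ be the probability that $Y=y$ and $Z_i=x_i$ for all $i\ne j$. Since $p_j$ does not depend on $x_j$, each of $\chi$, $A_j$ and $A_jp_j$ is the expectation of a test. Hence $|\chi-\chi'|\le\eta$ and $\chi|p_j-p'_j|\le2\eta$. It follows that
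$$|P(x,y)-P'(x,y)|\le3d\,r^{-2d}\eta.$$
The loss is at most the sum of these $2a^d$ differences. Apply (1) with $m=d$.

*Part 3.* Use one binary predictor, and put
$$P^\pm(x,y)=\frac{1\pm(q/2)(-1)^{x+y}}4,\qquad p^\pm(x,y)=\frac{1-q/2}{1\pm(q/2)(-1)^{x+y}}\in[r,1].$$
The two observed laws coincide. The two accuracies of any classifier sum to 1, while each optimal accuracy is $1/2+q/4$. So one expected loss is at least $q/4$.

*Lower bound for pattern 110.* Take a block of $M=s-1$ binary predictors. Let $Q$ give the unit vector $e_i$ probability proportional to $r^{i-1}$. Let $Q'$ be $Q$ with probability $r$ and the zero vector with probability $q$. At $e_i$, the mechanism $K$ always observes positions $j<i$, and $K'$ always observes positions $j\le i$. All other observation probabilities equal $r$.

Under both $KQ$ and $K'Q'$, a 1 is visible with probability $r$, and the conditional laws given this event agree. Otherwise, $K'Q'$ gives an independently masked zero vector. In that case $KQ$ gives the same law conditioned on some value being missing, because $i$ has the law of the first missing position. The total variation distance is thus at most $r^M$.

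Use Table 2 with the zero vector in place of $u^M$ and $u'^M$. The all-zero record has probability $q/2$ and opposite labels in the two models. For $n\le r^{-M}/2$, one expected loss is at least $q/8$.

*Conversion to MAR.* Take either of the last two pairs of models. Add $d_0$ independent fair binary predictors $W$ that are always observed. For each value $w$, draw $h(w)$ independently from the law of $X$, and set $X=h(W)$. Draw $Y$ with probability $\pi(X)$ of being 1, and observe predictor $j$ with probability $p_j(h(W),Y)$.

For each fixed $h$, this is an MAR model with the same tree. The 110 example becomes pattern 010, and the example of part 3 becomes pattern 011.

Now average over $h$. Unless two of the $n$ training cases and one testing case share a value of $W$, they are distributed as in the original model with irrelevant noise appended. The expected loss is the mean of a $[0,1]$-valued function of these cases, namely $|2\pi(X)-1|$ times the indicator of a suboptimal prediction. The lower bounds therefore fall by at most $(n+1)^22^{-d_0}$, and some fixed $h$ attains the average. Take $d_0=s$ for part 1 and $d_0=d-1$ for part 2. ∎
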